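# A Midpoint Proof of Balas's Hierarchy of Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas showed that the hull-relaxations of a finite disjunctive set in $\mathbb R^n$ form a hierarchy, leading from the ordinary linear relaxation to the closed convex hull. His proof uses a higher dimensional description of the convex hull of a union of polyhedra, together with a theorem of the alternative. We prove the full theorem in a few lines without either tool. The main observation is that if a finite union of halfspaces is not equal to one of its members, then every point of the space is the midpoint of two of its points. We also give a short self-contained proof, assembled from known ideas, of the higher dimensional description for finitely many polyhedra.

## 1. Introduction

The feasible set of a discrete optimization problem can often be written as an intersection of finite unions of polyhedra. Convexifying each union separately gives a relaxation, and the result depends on how the constraints have been grouped. The central theorem of Balas [2, Theorem 4.3] describes this dependence. When every union consists of halfspaces, one obtains the ordinary linear relaxation. Merging unions can only tighten it, and when a single union remains one has the closed convex hull. Sawaya and Grossmann [8] and Ruiz and Grossmann [7] carried the hierarchy over to generalized disjunctive programs, and Papageorgiou and Trespalacios [6] bounded the gain from a merge.

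The substantial part of the theorem is the identification of the first relaxation. In [2] this is reached in three stages:

1. The closed convex hull of a union of polyhedra is expressed as a projection ([2, Theorem 3.3], first obtained in [1]). The proof decomposes each polyhedron into extreme points and directions, and uses the closedness of the projection.
2. This description is specialized to halfspaces and dualized by a theorem of the alternative.
3. The dual system is shown to have no solution ([2, Theorem 3.8]).

We replace all three stages by the choice of two points. Given two halfspaces, neither containing the other, take a point in each that is not in the other. Every line parallel to the segment joining these points eventually enters one halfspace in one direction, and the other halfspace in the opposite direction. The resulting proof uses no polyhedral theory, duality, separation theorem or limiting argument. It consists of Theorems 3.2 and 4.1 below, and it is the simplest proof of the hierarchy theorem known to us. The statements are Balas's, as is the use of monotonicity of the convex hull. Our contribution is the midpoint argument. We know of no earlier source for it, though something so elementary may be folklore.

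The projection theorem is still what turns each relaxation into a linear program, so we prove it as well. Here we claim less. The argument is shorter than the one in [2], but it only streamlines known ones. Its perturbation step is due to Helton and Nie [4, Theorem 2.2], and we recall a similar device in Ben-Tal and Nemirovski [3]. Its other step is Fourier–Motzkin elimination [9, §12.2].

Section 2 fixes the terminology. Section 3 contains the two results on convex hulls, which are independent of each other. The hierarchy is established in Section 4, and Section 5 gives a small sequencing example.

## 2. Regular Forms and Basic Steps

We follow the terminology of [2]. A *halfspace* is a set $\{x\in\mathbb R^n \mid ax\ge a_0\}$, where $a=0$ is permitted. A *polyhedron* is a finite intersection of halfspaces, and may be empty or unbounded. A *regular form* of a set $F$ is an expression

$$F=\bigcap_{j\in T}S_j,\qquad S_j=\bigcup_{i\in Q_j}P_i, \tag{2.1}$$

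in which the $P_i$ are polyhedra and the index sets are finite and nonempty. The $S_j$ are its *conjuncts*. A conjunct is *improper* if it equals one of its own $P_i$, and *proper* otherwise. The form is a *conjunctive normal form* (CNF) if every $P_i$ is a halfspace, and a *disjunctive normal form* (DNF) if $|T|=1$.

Two operations apply when $|T|\ge2$.

- A *basic step* replaces two conjuncts $S_k,S_\ell$ by the single conjunct $S_k\cap S_\ell$.
- A *parallel basic step* deletes an improper conjunct $S_k$ and replaces every other conjunct $S_j$ by $S_k\cap S_j$.

By distributivity each new conjunct is again a finite union of polyhedra. Whether redundant polyhedra are dropped from it will not matter. Both operations leave the set $F$ unchanged, and both have the following property:

$$\textit{every old conjunct contains some new conjunct.} \tag{2.2}$$

## 3. Convex Hulls of Unions of Polyhedra and of Halfspaces

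We begin with the projection theorem [2, Theorem 3.3]. A reader interested only in the hierarchy may go directly to Theorem 3.2.

**Theorem 3.1.** *Let $F=\bigcup_{i\in Q}P_i$, where $Q$ is finite and $P_i=\{x\in\mathbb R^n\mid A^ix\ge a_0^i\}$. Put $Q^*=\{i\in Q\mid P_i\ne\emptyset\}$. Let $S$ be the set of $x$ for which the system*

$$x=\sum_{i\in Q^*}y^i,\qquad \sum_{i\in Q^*}\lambda_i=1,\qquad A^iy^i\ge\lambda_ia_0^i,\quad\lambda_i\ge0\quad(i\in Q^*) \tag{3.1}$$

*has a solution $(y^i,\lambda_i)_{i\in Q^*}$. Then $S$ is a polyhedron, and $S=\operatorname{cl\,conv}F$.*

*Proof.* In a finite system of linear inequalities in variables $(w,z)$, with $z$ scalar, those involving $z$ can be written as $z\ge f_r(w)$ or $z\le g_s(w)$, with $f_r,g_s$ affine. They have a common solution $z$ exactly when $f_r(w)\le g_s(w)$ for all $r,s$. Eliminating the auxiliary variables of (3.1) one at a time in this way shows that $S$ is a polyhedron.

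Each $x\in P_k$ lies in $S$: take $(y^k,\lambda_k)=(x,1)$ and all other pairs zero. As $S$ is closed and convex, $\operatorname{cl\,conv}F\subseteq S$.

Conversely, let (3.1) hold and choose $p^i\in P_i$ for $i\in Q^*$. For $\varepsilon>0$ we have $A^i(y^i+\varepsilon p^i)\ge(\lambda_i+\varepsilon)a_0^i$, so $z^i=(y^i+\varepsilon p^i)/(\lambda_i+\varepsilon)$ belongs to $P_i$. Hence

$$\frac{x+\varepsilon\sum_i p^i}{1+\varepsilon|Q^*|}=\sum_{i\in Q^*}\frac{\lambda_i+\varepsilon}{1+\varepsilon|Q^*|}\,z^i\in\operatorname{conv}F.$$

Letting $\varepsilon\to0$ gives $x\in\operatorname{cl\,conv}F$. ||

**Remark.** The notation of [2] allows an arbitrary index set $Q$, but the equality requires finiteness. For $P_i=\{1/i\}$, $i=1,2,\dots$, one gets $S=(0,1]$, which is not closed. For infinite $Q$, with only finitely many nonzero pairs allowed in (3.1), the set $S$ is still convex and contains $F$. Perturbing only the nonzero pairs then gives $\operatorname{conv}F\subseteq S\subseteq\operatorname{cl\,conv}F$.

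When the $P_i$ are rays from the origin, Theorem 3.1 implies that a finitely generated cone is closed. Any proof of it must therefore contain or cite an argument of at least that strength (see Kager [5] for a short one). The next result needs nothing of the kind.

**Theorem 3.2.** *Let $D$ be the union of a finite nonempty family of halfspaces, none of which equals $D$. Then every $x\in\mathbb R^n$ is the midpoint of two points of $D$. In particular, $\operatorname{conv}D=\mathbb R^n$.*

*Proof.* Let $H=\{y\mid ay\ge a_0\}$ be an inclusion-maximal member of the family. Since $H\ne D$, some member $H'=\{y\mid by\ge b_0\}$ contains a point $v\notin H$. By maximality, $H$ contains a point $u\notin H'$. Thus

$$au\ge a_0>av,\qquad bv\ge b_0>bu.$$

It follows that $x+s(u-v)\in H$ and $x+s(v-u)\in H'$ for all sufficiently large $s$. The midpoint of these two points is $x$. ||

Parallel boundaries and zero normals need no separate treatment in this argument.

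## 4. The Hierarchy of Hull-Relaxations

The *hull-relaxation* of the regular form (2.1) is

$$\text{h-rel}\,F=\bigcap_{j\in T}\operatorname{cl\,conv}S_j .$$

It depends on the form, and not only on the set represented. We can now prove the main theorem [2, Theorem 4.3].

**Theorem 4.1.** *Let $F_0,F_1,\dots,F_t$ be regular forms of a set $F\subseteq\mathbb R^n$ such that*

*(i) $F_0$ is a CNF, and $P_0$ is the intersection of its improper conjuncts ($P_0=\mathbb R^n$ if there are none);*

*(ii) $F_t$ is a DNF;*

*(iii) each $F_i$, $1\le i\le t$, arises from $F_{i-1}$ by a basic step or a parallel basic step.*

*Then*

$$P_0=\text{h-rel}\,F_0\supseteq\text{h-rel}\,F_1\supseteq\dots\supseteq\text{h-rel}\,F_t=\operatorname{cl\,conv}F.$$

*Proof.* An improper conjunct of $F_0$ is a halfspace, and so is its own closed convex hull. A proper one has convex hull $\mathbb R^n$ by Theorem 3.2. This gives the first equality.

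By (2.2), each conjunct $S$ of $F_{i-1}$ contains a conjunct $S'$ of $F_i$, so

$$\operatorname{cl\,conv}S\supseteq\operatorname{cl\,conv}S'\supseteq\text{h-rel}\,F_i.$$

Intersecting over $S$ gives $\text{h-rel}\,F_{i-1}\supseteq\text{h-rel}\,F_i$.

Finally, the only conjunct of $F_t$ is $F$ itself. ||

**Remark.** The same proof works with $\operatorname{conv}$ in place of $\operatorname{cl\,conv}$ throughout, including in the definition of h-rel. In that version it is purely algebraic, and is valid in any vector space over an ordered field.

For a mixed 0-1 program with its usual constraints, the proper conjuncts of $F_0$ are the conditions $x_j\le0\vee x_j\ge1$. Thus $P_0$ is the feasible set of the linear programming relaxation. Theorem 3.1 enters only when one wants linear constraints for the later members of the chain.

**Corollary 4.2.** *The hull-relaxation of any regular form (2.1) is a polyhedron. It consists of the points $x$ for which the systems (3.1), one for each conjunct and each with its own auxiliary variables, are all solvable.*

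*Proof.* Apply Theorem 3.1 to each conjunct and intersect. ||

## 5. An Example: Two Jobs on One Machine

Two jobs of unit length, with starting times $t_1,t_2\in[0,2]$, must not overlap. The CNF consists of the four bounds and the conjunct

$$D=\{t\in\mathbb R^2\mid t_2-t_1\ge1\ \vee\ t_1-t_2\ge1\}.$$

In the proof of Theorem 3.2 we may take $u=(0,1)$ and $v=(1,0)$. Any schedule $(t_1,t_2)$ is then the average of $(t_1-s,\,t_2+s)$ and $(t_1+s,\,t_2-s)$. For large $s$, these two schedules run the jobs without overlap, in opposite orders. The first relaxation is therefore the whole square $[0,2]^2$.

Four basic steps move the bounds inside $D$, and these bounds prevent $s$ from being taken arbitrarily large. The resulting DNF is the union of two triangles, with vertices $(0,1),(0,2),(1,2)$ and $(1,0),(2,0),(2,1)$. Its hull-relaxation is the strictly smaller set

$$\{t\in[0,2]^2\mid 1\le t_1+t_2\le3\}.$$

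## References

[1] E. Balas, "Disjunctive Programming: Properties of the Convex Hull of Feasible Points." MSRR No. 348, Carnegie-Mellon University, 1974. Published in *Discrete Applied Mathematics*, 89, 1998, p. 3-44.

[2] E. Balas, "Disjunctive Programming and a Hierarchy of Relaxations for Discrete Optimization Problems." Report, Carnegie-Mellon University, 1983. Published in *SIAM Journal on Algebraic and Discrete Methods*, 6, 1985, p. 466-486. Theorem numbers refer to the report.

[3] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization.* SIAM, 2001.

[4] J. W. Helton and J. Nie, "Sufficient and Necessary Conditions for Semidefinite Representability of Convex Hulls and Sets." arXiv:0709.4017.

[5] W. Kager, "A Short Simple Proof of Closedness of Convex Cones and Farkas' Lemma." arXiv:2208.11678.

[6] D. J. Papageorgiou and F. Trespalacios, "Pseudo Basic Steps: Bound Improvement Guarantees from Lagrangian Decomposition in Convex Disjunctive Programming." arXiv:2501.15345.

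[7] J. P. Ruiz and I. E. Grossmann, "A Hierarchy of Relaxations for Nonlinear Convex Generalized Disjunctive Programming." *European Journal of Operational Research*, 218, 2012, p. 38-47.

[8] N. Sawaya and I. E. Grossmann, "A Hierarchy of Relaxations for Linear Generalized Disjunctive Programming." *European Journal of Operational Research*, 216, 2012, p. 70-82.

[9] A. Schrijver, *Theory of Linear and Integer Programming.* Wiley, 1986.
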